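\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsthm}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\kl}{kl}
\newcommand{\DKL}{D_{\mathrm{KL}}}
\newcommand{\Dc}{D_{\mathrm{cond}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks

\begin{document}

\title{Dimension-Free Bounds for Classification Error Mismatches with Quantum Observations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In statistical classification, cross-entropy training is justified by bounds that convert a Kullback--Leibler divergence into the mismatch between the model-based error and the Bayes error. We study such bounds when the observation is a finite-dimensional quantum system and the decision is a measurement. For the joint divergence, we prove that the tight classical bound with constrained Bayes error holds unchanged. For the conditional divergence, which is the excess of the discriminative cross-entropy, it fails. On one qubit with zero Bayes error, this divergence can tend to zero while the error of the measurement that is optimal for the model tends to one. Our main result restores the guarantee. For every model and thresholds $t$ and $\delta$, there is a measurement whose mismatch is at most $\sqrt{2t\delta}+\delta$ whenever the Bayes error is at most $t$ and the conditional divergence is at most $\delta$. This holds for every dimension, every number of classes and every cost with values in $[0,1]$, and its exact form is tight over such costs. Unlike the classical decision rule, the measurement has to be tuned to the accuracy of the model.
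\end{abstract}

\section{Introduction \& Related Work}

Statistical classification assigns a class to an observation and is judged by its probability of error. The smallest such probability, the Bayes error, is reached by a rule that needs the true distribution. A practical system substitutes a model trained by cross-entropy and pays an additional error, the classification error mismatch. Ney bounded this mismatch by the Kullback--Leibler (KL) divergence in \cite{ney}, and Nussbaum-Thom et al.\ and Schl\"uter et al.\ found the tight bound in \cite{nussbaum,schluter}. Yang et al.\ sharpened it for tasks with a low Bayes error in \cite{yang24} and applied it to training criteria in \cite{yang25}. Related inequalities are studied as calibration bounds in learning theory \cite{bartlett}. The bounds of \cite{nussbaum,schluter,yang24} do not depend on the number of observations or classes. They also need only the \emph{conditional} divergence, so they cover discriminative training, which makes no attempt to model the observations.

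When the observation is a quantum system, such as an optical pulse, the decision is a measurement, and there is no posterior distribution to maximize. The optimal measurement for known states is characterized in \cite{helstrom,ykl}. Barnum and Knill showed that the pretty good measurement at most doubles the Bayes error \cite{barnum}, and entropic bounds on the Bayes error are given, e.g., in \cite{banchi,patil}. These bounds do not address a wrong model.

The quantum conditional divergence has been studied in another role, as the loss in the monotonicity of relative entropy \cite{lindblad}. Petz determined when this loss vanishes \cite{petz}. Following Fawzi and Renner \cite{fawzi}, Junge et al.\ \cite{junge} and Sutter et al.\ \cite{sbt} showed that when it is small, a map built from the model approximately recovers the true joint state from its marginal. The classifier contained in this map is a pretty good measurement. Classically it samples from the model posterior, which can nearly double the Bayes error even for a perfect model. For two states, Frenkel \cite{frenkel}, Hirche and Tomamichel \cite{hirche}, and Cheng and Liu \cite{cheng} related the relative entropy to optimal tests through integral formulas. We know of no earlier dimension-free bound on the mismatch in terms of the conditional divergence.

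This work settles whether cross-entropy controls the mismatch for finite-dimensional quantum observations. There are three parts to the answer.
\begin{itemize}
\item For the joint divergence, the bound of \cite{yang24} remains true without any loss (Theorem~\ref{thm:joint}).
\item For the conditional divergence, a measurement that is exactly optimal for the model has no uniform guarantee, already on a qubit (Theorem~\ref{thm:nogo}).
\item For every model and every $a>0$, there is a measurement whose error is always at most $1+a$ times the Bayes error plus $1+1/a$ times the conditional divergence (Theorem~\ref{thm:main}). This holds for every cost in $[0,1]$.
\end{itemize}
For positive definite models, we also give an approximation algorithm that is polynomial in the dimension, and a closed form for two classes.

We begin with the definitions and then treat the joint and the conditional divergence in turn. After that, we derive the main bound, followed by its tightness and the constructions.

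\section{Classification Error Mismatch}

Let $\mathcal C$ be a finite set of classes, and let the observation be a quantum system of finite dimension $d$. An \emph{ensemble} is a family $\rho=(\rho_c)_{c\in\mathcal C}$ of positive semidefinite $d\times d$ matrices with $\sum_c\tr\rho_c=1$. Class $c$ has probability $\tr\rho_c$ and produces the state $\rho_c/\tr\rho_c$. The marginal is $\rho_X:=\sum_c\rho_c$.

Throughout, $\rho$ is the true ensemble and $\sigma$ is the model ensemble. We always assume $\operatorname{supp}\rho_c\subseteq\operatorname{supp}\sigma_c$ for all $c$, which is no restriction if $\sigma$ is positive definite. Logarithms are natural and are taken on supports. Families are identified with block-diagonal matrices, a matrix without an index is repeated in every block, and
\begin{equation}
\ip{A}{A'}:=\sum_c\tr A_cA'_c .
\end{equation}

A decision rule is a \emph{measurement}, i.e.\ a family $M=(M_{\hat c})$ with $M_{\hat c}\ge0$ and $\sum_{\hat c}M_{\hat c}=I$, indexed by a finite set $\hat{\mathcal C}$ of decisions. Given a cost $L(c,\hat c)\in[0,1]$, its error operators and its error are
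\begin{equation}
\Gamma_c(M):=\sum_{\hat c}L(c,\hat c)M_{\hat c},\quad
E(\rho,M):=\ip{\rho}{\Gamma(M)} .
\end{equation}
Note that $0\le\Gamma(M)\le I$. The main case is the 0-1 cost, where $\hat{\mathcal C}=\mathcal C$ and $\Gamma_c(M)=I-M_c$. The Bayes error and the error mismatch are
\begin{align}
E_*(\rho)&:=\min_M E(\rho,M),\\
\Delta(\rho,M)&:=E(\rho,M)-E_*(\rho).
\end{align}
A minimizer of $E(\rho,\cdot)$ is a \emph{Bayes measurement} of $\rho$. A Bayes measurement of the model $\sigma$ is called a \emph{plug-in measurement}.

The joint KL-divergence is
\begin{equation}
\DKL(\rho\|\sigma):=\ip{\rho}{\log\rho-\log\sigma}.
\end{equation}
The negative log-posterior of the model is replaced by the observable
\begin{equation}
\ell_c(\sigma):=\log\sigma_X-\log\sigma_c ,
\end{equation}
which goes back to Cerf and Adami \cite{cerf}. Measuring it on a training sample with label $c$ gives an unbiased estimate of the cross-entropy $\ip{\rho}{\ell(\sigma)}$. For $\sigma=\rho$, the cross-entropy is the conditional von Neumann entropy $H(\rho):=\ip{\rho}{\ell(\rho)}$. Its excess is the conditional KL-divergence
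\begin{align}
\Dc(\rho\|\sigma)&:=\ip{\rho}{\ell(\sigma)}-H(\rho)\label{eq:dcond}\\
&=\DKL(\rho\|\sigma)-\DKL(\rho_X\|\sigma_X)\ge0.\notag
\end{align}
The inequality is the monotonicity of relative entropy \cite{lindblad}. For the 0-1 cost and diagonal matrices with entries $pr(c,x)$ and $q(c,x)$, all these quantities reduce to those of \cite{yang24}.

We use the joint convexity of $\DKL$ and two further standard facts. By the Gibbs variational principle, every Hermitian family $\Theta$ satisfies
\begin{equation}
\ip{\rho}{\Theta-\log\rho}\le\log\tr e^{\Theta}\le\tr e^{\Theta}-1.\label{eq:gibbs}
\end{equation}
By concavity of the scalar logarithm, for $0\le F\le I$ and $\lambda>-1$,
\begin{equation}
\log(I+\lambda F)\ge F\log(1+\lambda).\label{eq:log}
\end{equation}
Finally, any model is the limit of the positive definite models $(1-\eta)\sigma+\eta I/(|\mathcal C|d)$ as $\eta\to0$. Both divergences converge along this limit for each fixed $\rho$.

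\section{Relationship between Error Mismatch and Joint KL-Divergence}

As in \cite{yang24}, let
\begin{equation}
B(u):=\tfrac12\big((1+u)\log(1+u)+(1-u)\log(1-u)\big).
\end{equation}

\begin{theorem}\label{thm:joint}
Let $M$ be a plug-in measurement for a cost in $[0,1]$, and write $\Delta=\Delta(\rho,M)$. If $E_*(\rho)\le t$ with $0<t<1/2$, then
\begin{equation}
\DKL(\rho\|\sigma)\ge
\begin{cases}
(\Delta+2t)B\big(\frac{\Delta}{\Delta+2t}\big),&\Delta<1-2t,\\[2pt]
B(\Delta),&\Delta\ge1-2t.
\end{cases}\label{eq:joint}
\end{equation}
\end{theorem}

The classical proof treats one observation at a time. This is not possible here, because the plug-in and Bayes measurements need not commute. We use a trace inequality instead. Its case $G=0$ follows from Lieb's concavity theorem \cite{lieb}.

\begin{lemma}\label{lem:trace}
Let $S>0$, $0\le F\le I$, $0\le G\le I$ and $\lambda\in[0,1)$. Then
\begin{multline}
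\tr\exp\big(\log S+\log(I+\lambda F)+\log(I-\lambda G)\big)\\
\le\tr S+\lambda\tr S(F-G).
\end{multline}
\end{lemma}

\begin{proof}
Write the left-hand side as $g(\lambda)=\tr e^{\Theta(\lambda)}$. The right-hand side is $g(0)+\lambda g'(0)$, so it suffices to show $g''\le0$. The matrices $P=F(I+\lambda F)^{-1}$ and $Q=G(I-\lambda G)^{-1}$ are positive semidefinite, and
\begin{equation*}
\Theta'=P-Q,\qquad\Theta''=-P^2-Q^2 .
\end{equation*}
Work in an eigenbasis of $\omega=e^{\Theta(\lambda)}$, with eigenvalues $w_i$. Put
\begin{gather*}
m_{ij}=\int_0^1w_i^uw_j^{1-u}\,du,\qquad r_{ij}=\sqrt{w_iw_j},\\
n_{ij}=|P_{ij}|^2+|Q_{ij}|^2 .
\end{gather*}
Differentiating $g'=\tr\omega\Theta'$ with Duhamel's formula gives
\begin{equation}
g''=\sum_{i,j}m_{ij}|P_{ij}-Q_{ij}|^2-\sum_{i,j}\frac{w_i+w_j}{2}\,n_{ij}.\label{eq:second}
\end{equation}
The integrand of $m_{ij}$ is convex in $u$. The midpoint rule and the trapezoidal rule with nodes $0,\frac12,1$ therefore give
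\begin{equation}
r_{ij}\le m_{ij}\le\tfrac14(w_i+2r_{ij}+w_j).\label{eq:means}
\end{equation}
Since $\sum_{i,j}r_{ij}P_{ij}\overline{Q_{ij}}=\tr\omega^{1/2}P\omega^{1/2}Q\ge0$, we have
\begin{equation*}
\sum_{i,j}r_{ij}|P_{ij}-Q_{ij}|^2\le\sum_{i,j}r_{ij}n_{ij}.
\end{equation*}
For the remaining weights $m_{ij}-r_{ij}\ge0$, we use $|P_{ij}-Q_{ij}|^2\le2n_{ij}$. The first sum in \eqref{eq:second} is thus at most $\sum_{i,j}(2m_{ij}-r_{ij})n_{ij}$. By \eqref{eq:means}, this is at most the second sum.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:joint}]
Apply \eqref{eq:gibbs} to the exponent in Lemma~\ref{lem:trace} with $S=\sigma$, and then use \eqref{eq:log}. This gives
\begin{align}
\DKL(\rho\|\sigma)\ge{}&\ip{\rho}{F}\log(1+\lambda)+\ip{\rho}{G}\log(1-\lambda)\notag\\
&-\lambda\ip{\sigma}{F-G},\label{eq:FG}
\end{align}
first for positive definite $\sigma$ and then, by taking the limit, for all $\sigma$.

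Let $N$ be a Bayes measurement of $\rho$, and take $F=\Gamma(M)$ and $G=\Gamma(N)$. Since $M$ is optimal for $\sigma$, we have $\ip{\sigma}{F-G}\le0$. Hence
\begin{align*}
\DKL(\rho\|\sigma)&\ge\Delta\log(1+\lambda)+E_*(\rho)\log(1-\lambda^2)\\
&\ge(\Delta+t)\log(1+\lambda)+t\log(1-\lambda).
\end{align*}
The choice $\lambda=\Delta/(\Delta+2t)$ yields the first segment of \eqref{eq:joint}.

For the second segment, apply \eqref{eq:FG} to $(I+F-G)/2$ and $(I-F+G)/2$. Their difference is still $F-G$, and their expectations under $\rho$ are $(1\pm\Delta)/2$. Letting $\lambda\to\Delta$ gives $B(\Delta)$.
\end{proof}

The bound is tight for the 0-1 cost, since the extremal distributions of \cite{yang24} are diagonal ensembles.

\section{Relationship between Error Mismatch and Conditional KL-Divergence}

Classically, replacing the model marginal $q(x)$ by $pr(x)$ leaves the decision unchanged and turns the joint divergence into the conditional one. Thus \eqref{eq:joint} also holds for $\Dc$. In particular, the classical plug-in rule has no mismatch when the model is correct, and it has mismatch at most $\Dc/\log2$ when the Bayes error is zero. For quantum observations, these two properties are incompatible.

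\begin{theorem}\label{thm:nogo}
Consider two classes and the 0-1 cost.
\begin{enumerate}
\item[(a)] For every $\epsilon>0$, there are ensembles with $d=2$, $E_*(\rho)=0$ and $\Dc(\rho\|\sigma)\le\epsilon$ such that the plug-in measurement has error at least $1-\epsilon$.
\item[(b)] For every $t\in(0,1/2)$ and $\epsilon\in(0,0.01]$, there are ensembles with $d=3$, $E_*(\sigma)\le t$, $E_*(\rho)=0$ and $\Dc(\rho\|\sigma)\le100\epsilon$ such that every measurement $M$ satisfies
\begin{equation}
\Delta(\sigma,M)\ge\epsilon t\quad\text{or}\quad\Delta(\rho,M)\ge\tfrac12 .
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
Let $k\ge1$, $0<\eta<1/(8k^2)$ and $p=(1+(k^2-1)\eta)/2\ge1/2$. Define
\begin{equation}
\sigma_0=\begin{pmatrix}p&-2k\eta\\-2k\eta&\eta\end{pmatrix},\quad
\sigma_1=\begin{pmatrix}p-k^2\eta&0\\0&0\end{pmatrix}.
\end{equation}
This is an ensemble with $\sigma_0>0$. With $v=(0,1)^\top$, let $\rho_0=vv^\dagger$ and $\rho_1=0$. Then $E_*(\rho)=H(\rho)=0$ and $E(\rho,M)=v^\dagger M_1v$. Jensen's inequality gives
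\begin{align}
\Dc(\rho\|\sigma)&=v^\dagger(\log\sigma_X)v+v^\dagger(\log\sigma_0^{-1})v\notag\\
&\le\log(v^\dagger\sigma_Xv)+\log(v^\dagger\sigma_0^{-1}v)\notag\\
&=-\log(1-4k^2\eta/p)\notag\\
&\le-\log(1-8k^2\eta).\label{eq:exdiv}
\end{align}

Under the model, $E(\sigma,M)=\tr\sigma_1-\tr ZM_1$, where
\begin{equation*}
Z:=\sigma_1-\sigma_0=\eta\begin{pmatrix}-k^2&2k\\2k&-1\end{pmatrix}\le3\eta\,vv^\dagger .
\end{equation*}
The inequality holds because the difference is $\eta(k,-2)^\top(k,-2)$. The matrix $Z$ has exactly one positive eigenvalue $\eta\mu$, where $(\mu+k^2)(\mu+1)=4k^2$. This eigenvalue is the maximum of $\tr ZM_1$. Every measurement therefore satisfies
\begin{equation}
\Delta(\sigma,M)=\eta\mu-\tr ZM_1\ge\eta\big(\mu-3E(\rho,M)\big).\label{eq:trade}
\end{equation}

For (a), the plug-in measurement has $\Delta(\sigma,M)=0$, so $E(\rho,M)\ge\mu/3$. As $k\to\infty$, we have $\mu\to3$. It remains to fix a large $k$ and let $\eta\to0$ in \eqref{eq:exdiv}.

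For (b), take $k^2=6$ and $\eta=\epsilon$. Then $\mu=2$, and \eqref{eq:exdiv} is at most $48\epsilon/(1-48\epsilon)\le100\epsilon$. Add a third dimension, extend $\rho$ by zero, and use the model
\begin{equation*}
\sigma'_0=2t\sigma_0\oplus(1-2t),\qquad\sigma'_1=2t\sigma_1\oplus0 .
\end{equation*}
The conditional divergence is unchanged, and $E_*(\sigma')=2tE_*(\sigma)\le t$. Applying \eqref{eq:trade} to the upper left $2\times2$ blocks of $M$ gives
\begin{equation*}
\Delta(\sigma',M)\ge2t\epsilon\big(2-3E(\rho,M)\big).
\end{equation*}
This is at least $\epsilon t$ whenever $\Delta(\rho,M)=E(\rho,M)\le1/2$.
\end{proof}

The use of a single true class is not essential. An equally weighted direct sum of the example and its copy with exchanged labels has uniform class priors in both ensembles.

By part (a), no assignment $\sigma\mapsto M(\sigma)$ satisfies $\Delta\le f(\Dc)$ for all qubit ensembles, if $f(0)=0$ and $f$ is continuous at $0$. Indeed, the case $\rho=\sigma$ would force $M(\sigma)$ to be a plug-in measurement. A uniform guarantee must therefore allow some mismatch for a correct model.

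\section{Refined Bounds with a Robust Measurement}

We now show that an arbitrarily small allowance is enough. Let $\kl(t\|r):=t\log\frac tr+(1-t)\log\frac{1-t}{1-r}$.

\begin{theorem}\label{thm:main}
For every model $\sigma$, every cost in $[0,1]$ and every $a>0$, there is a measurement $M^a$ such that every true ensemble $\rho$ satisfies
\begin{equation}
E(\rho,M^a)\le\frac{1-\exp\big(-aE_*(\rho)-\Dc(\rho\|\sigma)\big)}{1-e^{-a}}.\label{eq:main}
\end{equation}
Moreover, let $t\in(0,1)$ and $\delta>0$. Each of the following bounds holds, for a value of $a$ depending only on $t$ and $\delta$, for all $\rho$ with $E_*(\rho)\le t$ and $\Dc(\rho\|\sigma)\le\delta$:
\begin{align}
E(\rho,M^a)&\le r,\quad\text{where }r>t\text{ and }\kl(t\|r)=\delta,\label{eq:klform}\\
\Delta(\rho,M^a)&\le\sqrt{2t\delta}+\delta.\label{eq:sqrt}
\end{align}
\end{theorem}

Put $b:=1-e^{-a}$. Since $1/b\le1+1/a$, the bound \eqref{eq:main} implies
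\begin{equation}
\Delta(\rho,M^a)\le aE_*(\rho)+(1+1/a)\Dc(\rho\|\sigma).\label{eq:linear}
\end{equation}

For diagonal ensembles, \eqref{eq:main} follows from the log-optimal portfolio inequality used by Barron and Cover \cite{barron}, applied to each observation. Its right-hand side also has the form of Catoni's PAC-Bayesian bound \cite{catoni}. In the quantum case we cannot condition on the observation. We instead construct a measurement for each finite mixture of true ensembles and then apply the minimax theorem.

\subsection{Derivation of the Bound}

For real $s$, let
\begin{equation*}
z:=\frac{1+\mathrm is}{2},\qquad\beta(s):=\frac{\pi}{2(1+\cosh\pi s)} .
\end{equation*}
The function $\beta$ is a probability density on $\mathbb R$. We use the four-matrix Golden--Thompson inequality of Sutter, Berta and Tomamichel \cite{sbt}: for positive definite $Y_1,\dots,Y_4$,
\begin{multline}
\tr\exp(\log Y_1+\log Y_2+\log Y_3+\log Y_4)\\
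\le\int\beta(s)\tr\big(Y_1Y_2^{z}Y_3^{z}Y_4Y_3^{\bar z}Y_2^{\bar z}\big)\,ds.\label{eq:gt}
\end{multline}

For any family of matrices $V=(V_{\hat c})$, define the linear map
\begin{equation}
U_c(V):=\sum_{\hat c}\big(1-bL(c,\hat c)\big)V_{\hat c}.
\end{equation}
For a measurement, $U(M)=I-b\Gamma(M)\ge e^{-a}I$. For $S>0$ and a family $W(s)=(W_{\hat c}(s))$, define
\begin{equation}
T_S(W):=\int\beta(s)\,S^{-z}W(s)S^{-\bar z}\,ds .
\end{equation}
If $W_{\hat c}(s)\ge0$ and $\sum_{\hat c}W_{\hat c}(s)=S$ for all $s$, then $T_S(W)$ is a measurement. Finally, for $y>0$, let
\begin{align}
\Phi(\rho,y,M):={}&y\ip{\rho}{U(M)}-1-\log y\notag\\
&+aE_*(\rho)+\Dc(\rho\|\sigma).\label{eq:phi}
\end{align}
This function is affine in $M$, and our goal is one measurement for which it is never negative. Two lemmas prepare the proof.

\begin{lemma}\label{lem:single}
Let $N$ be a Bayes measurement of $\rho$, and let $W(s)=\rho_X^{z}N\rho_X^{\bar z}$. For all positive definite $A=(A_c)$ and $S$,
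\begin{multline}
1+H(\rho)-aE_*(\rho)+\ip{\rho}{\log A-\log S}\\
\le\ip{A}{U(T_S(W))}.\label{eq:single}
\end{multline}
\end{lemma}

\begin{proof}
We prove the inequality for an arbitrary measurement $N$, with $E(\rho,N)$ in place of $E_*(\rho)$. Both sides are then continuous in $\rho$, so we may assume $\rho_X>0$. Set
\begin{equation*}
\Theta_c=\log A_c-\log S+\log\rho_X+\log U_c(N).
\end{equation*}
By \eqref{eq:log} with $\lambda=-b$, we have $\log U(N)\ge-a\Gamma(N)$. Hence the left-hand side is at most $1+\ip{\rho}{\Theta-\log\rho}$, which is at most $\sum_c\tr e^{\Theta_c}$ by \eqref{eq:gibbs}. By \eqref{eq:gt} and the linearity of $U$,
\begin{align*}
\tr e^{\Theta_c}&\le\int\beta(s)\tr\big(A_cS^{-z}\rho_X^{z}U_c(N)\rho_X^{\bar z}S^{-\bar z}\big)\,ds\\
&=\tr A_cU_c(T_S(W)).
\end{align*}
Summing over $c$ completes the proof.
\end{proof}

\begin{lemma}\label{lem:mix}
Let $\sigma,\rho^1,\dots,\rho^J$ be positive definite ensembles, let $y_1,\dots,y_J>0$, and let $(w_j)$ be a probability vector. There is a measurement $M$ with
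\begin{equation}
\sum_jw_j\Phi(\rho^j,y_j,M)\ge0 .
\end{equation}
\end{lemma}

\begin{proof}
Let $W^j$ be the family of Lemma~\ref{lem:single} for $\rho^j$. Define
\begin{gather*}
\bar\rho=\sum_jw_j\rho^j,\qquad A=\sum_jw_jy_j\rho^j,\\
S=\bar\rho_X,\qquad W=\sum_jw_jW^j .
\end{gather*}
Since $\sum_{\hat c}W_{\hat c}(s)=S$, the family $M:=T_S(W)$ is a measurement. Averaging \eqref{eq:single} over $j$, with these common $A$ and $S$, gives
\begin{multline*}
\sum_jw_jy_j\ip{\rho^j}{U(M)}\ge1+\ip{\bar\rho}{\log A-\log S}\\
+\sum_jw_j\big(H(\rho^j)-aE_*(\rho^j)\big).
\end{multline*}
Substituting this and \eqref{eq:dcond} into \eqref{eq:phi}, we obtain
\begin{multline}
\sum_jw_j\Phi(\rho^j,y_j,M)\\
\ge\ip{\bar\rho}{\ell(\sigma)+\log A-\log S}-\sum_jw_j\log y_j .\label{eq:mixstep}
\end{multline}
Joint convexity, which also holds for unnormalized arguments, gives
\begin{align*}
\ip{\bar\rho}{\log\bar\rho-\log A}&\le\sum_jw_j\DKL(\rho^j\|y_j\rho^j)\\
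&=-\sum_jw_j\log y_j .
\end{align*}
The right-hand side of \eqref{eq:mixstep} is therefore at least
\begin{equation*}
\ip{\bar\rho}{\ell(\sigma)+\log\bar\rho-\log\bar\rho_X}=\Dc(\bar\rho\|\sigma)\ge0.\qedhere
\end{equation*}
\end{proof}

The measurement in this proof first regenerates the unknown index $j$ with the rotated recovery map of \cite{junge,sbt}. It then applies the Bayes measurement of $\rho^j$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
First let $\sigma$ be positive definite. The measurements form a compact convex set. For each positive definite $\rho$ and each $y>0$, consider the closed subset on which $\Phi(\rho,y,M)\ge0$. Any finitely many of these subsets intersect, because the minimax theorem and Lemma~\ref{lem:mix} give
\begin{multline*}
\max_M\min_j\Phi(\rho^j,y_j,M)\\
=\min_w\max_M\sum_jw_j\Phi(\rho^j,y_j,M)\ge0 .
\end{multline*}
By compactness, some measurement $M^a$ lies in all of them. Choosing $1/y=\ip{\rho}{U(M^a)}=1-bE(\rho,M^a)$ gives
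\begin{equation*}
\log\big(1-bE(\rho,M^a)\big)+aE_*(\rho)+\Dc(\rho\|\sigma)\ge0,
\end{equation*}
which is \eqref{eq:main}. It extends to all $\rho$ by continuity. For a singular model, take the positive definite approximations from Section~II and a convergent subsequence of their measurements. The limit satisfies \eqref{eq:main} for each $\rho$.

For \eqref{eq:klform}, choose $a=\log\frac{r(1-t)}{t(1-r)}$. Then
\begin{equation*}
b=\frac{r-t}{r(1-t)},\qquad at+\delta=\log\frac{1-t}{1-r},
\end{equation*}
so the right-hand side of \eqref{eq:main} is at most $r$.

For \eqref{eq:sqrt}, let $u=\sqrt{2\delta/t}$, $x=u+u^2/2$ and $a=\log(1+x)\le u$. Then $b=x/(1+x)$ and $at+\delta\le tx$. By \eqref{eq:main}, we have $bE(\rho,M^a)\le aE_*(\rho)+\delta$. Since $a\ge b$, it follows that
\begin{align*}
\Delta(\rho,M^a)&\le\Big(\frac ab-1\Big)E_*(\rho)+\frac\delta b\le\frac{at+\delta}{b}-t\\
&\le tx=\sqrt{2t\delta}+\delta.\qedhere
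\end{align*}
\end{proof}

The proof does not use that the labels are classical. Let $\rho$ and $\sigma$ be arbitrary bipartite states, let a decision rule be a channel $\mathcal D$ from the observation to a fixed finite-dimensional output, and let the cost be an observable $0\le L\le I$ on label and output. Put $\Gamma(\mathcal D)=(\mathrm{id}\otimes\mathcal D^\dagger)(L)$ and $U=I-b\Gamma$. In Lemma~\ref{lem:mix}, take the channel whose adjoint is
\begin{equation*}
\sum_jw_j\int\beta(s)\,S^{-z}(\rho^j_X)^{z}\,\mathcal D_j^\dagger(\cdot)\,(\rho^j_X)^{\bar z}S^{-\bar z}\,ds,
\end{equation*}
where $\mathcal D_j$ is optimal for $\rho^j$. This adjoint is unital and completely positive, and all other steps are unchanged. Theorem~\ref{thm:main} thus also covers the decoding of a quantum code with a wrong noise model, with entanglement infidelity as the error.

\subsection{Tightness}\label{sec:tight}

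In each of the next three examples, the model is the average of several true ensembles. Every measurement then has error at least $E_*(\sigma)$ on one of them.

\emph{General costs.} Let $t<r<1$ with $r$ rational, and choose $K$ such that $rK$ is an integer. Let $d=1$ and let $\sigma$ be uniform on $K$ classes. A decision is a set of $rK$ classes, with cost $1$ if it contains the true class and $0$ otherwise. Then $E_*(\sigma)=r$. For each such set, let $\rho$ spread mass $t$ uniformly inside it and mass $1-t$ uniformly outside. These ensembles have $E_*(\rho)\le t$ and $\Dc(\rho\|\sigma)=\kl(t\|r)$. Hence \eqref{eq:klform} cannot be improved over costs in $[0,1]$.

\emph{The 0-1 cost with zero Bayes error.} For $K>d$, take unit vectors $\psi_1,\dots,\psi_K$ with $\sum_c\psi_c\psi_c^\dagger=(K/d)I$. An example is given by the normalized columns of $d$ rows of the $K\times K$ Fourier matrix. Let $\sigma_c=\psi_c\psi_c^\dagger/K$. Since $\sigma_c\le I/K$, we have $E_*(\sigma)\ge1-d/K$. The ensemble that always has class $c$ and state $\psi_c$ has zero Bayes error and conditional divergence $\delta=\log(K/d)$. The worst-case error is thus at least $1-e^{-\delta}$, which is the limit of \eqref{eq:klform} as $t\to0$.

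\emph{The 0-1 cost with small divergence.} Let $t<r\le1/2$, and take two classes and two classical observations. The first has probability $1-2r$ and always belongs to class $0$. On the second, the model has joint probabilities $(r,r)$, and the two true distributions have $(2r-t,t)$ and $(t,2r-t)$. Then $E_*(\sigma)=r$, $E_*(\rho)=t$, and the divergence is $\delta=2rB(1-t/r)$. As $\delta/t\to0$, we get $r-t\sim\sqrt{t\delta}$. For the 0-1 cost, the leading term of \eqref{eq:sqrt} is therefore within a factor $\sqrt2$ of the best possible. For comparison, the tight bound for the classical plug-in rule \cite{yang24} has leading term $2\sqrt{t\delta}$.

\emph{The trade-off in $a$.} Suppose that a rule guarantees $\Delta(\sigma,M)\le aE_*(\sigma)$ for every model, where $0<a<0.01$. Apply Theorem~\ref{thm:nogo}(b) with $\epsilon$ decreasing to $a$. It shows that the factor $1+1/a$ in \eqref{eq:linear} cannot be replaced by anything below $1/(200a)$, even if only true ensembles with zero Bayes error are considered.

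\subsection{Computation of the Measurement}

The minimax argument ranges over all true ensembles together with their Bayes measurements. However, the right-hand side of \eqref{eq:single} is linear in $W$, and Lemma~\ref{lem:mix} needs only linear matrix inequalities on $W$ to form a measurement. This allows us to use the standard method of solving a game by online learning \cite{freund}.

\begin{theorem}\label{thm:alg}
Let $\sigma_c\ge\kappa I$ for all $c$, where $\kappa>0$, and let $K=\max(|\mathcal C|,|\hat{\mathcal C}|)$. For $a>0$ and $\epsilon\in(0,1)$, a measurement $M$ with
\begin{equation}
bE(\rho,M)\le aE_*(\rho)+\Dc(\rho\|\sigma)+\epsilon\quad\text{for all }\rho\label{eq:alg}
\end{equation}
can be found in a number of rounds polynomial in $K$, $d$, $1/\epsilon$ and $\log(1/\kappa)$. Each round, in exact arithmetic, evaluates polynomially many matrix powers and logarithms and solves one semidefinite program of polynomial size.
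\end{theorem}

The derivation of \eqref{eq:sqrt} applies to \eqref{eq:alg}, with $\delta+\epsilon$ in place of $\delta$.

\begin{proof}
Divide $\mathbb R$ into $n\ge2$ intervals $J_i$ of $\beta$-probability $1/n$. Fix points $s_i\in J_i$, with corresponding values $z_i$. The distribution function of $\beta$ is $1/(1+e^{-\pi s})$, so the bounded intervals have total length at most $\log n$.

Let $\mathcal P$ be the set of pairs $x=(\tau,V)$, where $\tau$ is an ensemble, $V_{i,\hat c}\ge0$, and $\sum_{\hat c}V_{i,\hat c}=\tau_X$ for each $i$. Its diameter is at most $2$ in the Euclidean norm
\begin{equation*}
\|x\|^2=\sum_c\tr\tau_c^2+\frac1n\sum_{i,\hat c}\tr V_{i,\hat c}^2 .
\end{equation*}
Let $x^\circ$ be the pair with $\tau_c=I/(|\mathcal C|d)$ and $V_{i,\hat c}=I/(|\hat{\mathcal C}|d)$. For $\eta\in(0,1)$, put $\mathcal P_\eta=(1-\eta)\mathcal P+\eta x^\circ$ and $\Lambda=\log(Kd/\eta)$.

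Start with $x^1=x^\circ$. In round $m$, given $x^m=(\tau^m,V^m)\in\mathcal P_\eta$, let $S=\tau^m_X$ and define
\begin{align*}
M^m&=\frac1n\sum_iS^{-z_i}V_i^mS^{-\bar z_i},\\
P(s)&=S^{-\bar z}\tau^mS^{-z},\\
f_m(\tau,V)&=\ip{\tau}{U(M^m)+\ell(\sigma)-\ell(\tau^m)}\\
&\quad-\frac1n\sum_i\ip{P(s_i)}{U(V_i)}.
\end{align*}
Both $M^m$ and $P(s)$ are positive families that sum to $I$. The function $f_m$ is linear, and its gradient has norm at most
\begin{equation*}
G:=\sqrt{2Kd}\,\big(1+\Lambda+\log(1/\kappa)\big).
\end{equation*}
At $x^m$, the two terms containing $U$ cancel, so
\begin{equation}
f_m(x^m)=\Dc(\tau^m\|\sigma)\ge0.\label{eq:response}
\end{equation}

Run $R$ rounds, and let $x^{m+1}$ be the Euclidean projection of $x^m-\frac{2}{G\sqrt R}\nabla f_m$ onto $\mathcal P_\eta$. This projection is a semidefinite program. The regret bound for projected gradient descent \cite{zinkevich} gives
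\begin{equation*}
\sum_m\big(f_m(x^m)-f_m(x)\big)\le2G\sqrt R\quad\text{for all }x\in\mathcal P_\eta .
\end{equation*}
Every point of $\mathcal P$ is within $2\eta$ of $\mathcal P_\eta$. With \eqref{eq:response}, we obtain
\begin{equation}
\frac1R\sum_mf_m(x)\ge-2G\big(\eta+R^{-1/2}\big)\quad\text{for all }x\in\mathcal P.\label{eq:regret}
\end{equation}

Now fix $\rho$, take $W$ from Lemma~\ref{lem:single}, and set $V_i=n\int_{J_i}\beta(s)W(s)\,ds$. Then $(\rho,V)\in\mathcal P$. Lemma~\ref{lem:single} with $A=\tau^m$ and $S=\tau^m_X$ gives
\begin{align*}
\Phi(\rho,1,M^m)\ge{}&\ip{\rho}{U(M^m)+\ell(\sigma)-\ell(\tau^m)}\\
&-\int\beta(s)\ip{P(s)}{U(W(s))}\,ds .
\end{align*}
We have $P_c(s)=S^{\mathrm is/2}P_c(0)S^{-\mathrm is/2}$ and $\|\log S\|_\infty\le\Lambda$. Hence
\begin{equation*}
\|P_c(s)-P_c(s_i)\|_\infty\le\min(1,\Lambda|s-s_i|).
\end{equation*}
Also, $0\le U_c(W(s))\le\rho_X$. Replacing $P(s)$ by $P(s_i)$ on each $J_i$ therefore gives
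\begin{equation*}
\Phi(\rho,1,M^m)\ge f_m(\rho,V)-K(2+\Lambda\log n)/n .
\end{equation*}
For the output $M=\frac1R\sum_mM^m$, averaging and \eqref{eq:regret} yield
\begin{equation*}
\Phi(\rho,1,M)\ge-2G\big(\eta+R^{-1/2}\big)-K(2+\Lambda\log n)/n .
\end{equation*}
Polynomially large $1/\eta$, $R$ and $n$ make the right-hand side at least $-\epsilon$, which is \eqref{eq:alg}.
\end{proof}

\subsection{Closed Form for Two Classes}

For two classes, it is enough to randomize the threshold of the plug-in test. Let $\{Y>0\}$ denote the projector onto the positive eigenspace of $Y$, and put $\Pi_y(\sigma):=\{\sigma_1-y\sigma_0>0\}$.

\begin{theorem}\label{thm:binary}
Consider two classes, the 0-1 cost, a positive definite model $\sigma$ and $a>0$. Draw $y\in[e^{-a},e^a]$ with density proportional to $\min(1,y)/(y(1+y))$, and let $M_1=I-M_0$ be the expectation of $\Pi_y(\sigma)$. Then every $\rho$ satisfies
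\begin{equation}
E(\rho,M)\le\frac{aE_*(\rho)+\Dc(\rho\|\sigma)}{2\log\big(2/(1+e^{-a})\big)}.\label{eq:binary}
\end{equation}
\end{theorem}

\begin{proof}
We follow the classical representation of a scoring rule as a mixture of threshold losses \cite{schervish}. Its quantum counterpart \cite{frenkel,cheng} is the key input. The operator layer cake theorem of \cite{cheng} states that, for $S>0$ and $A\ge0$,
\begin{equation*}
\frac{d}{du}\log(S+uA)\Big|_{u=0}=\int_0^\infty\{A-\gamma S>0\}\,d\gamma .
\end{equation*}
Apply it at $S+uA$ and substitute $\gamma=y/(1+uy)$, noting that the projector vanishes for $\gamma\ge1/u$. Integrating over $u\in[0,1]$ gives
\begin{equation*}
\log(S+A)-\log S=\int_0^\infty\{A-yS>0\}\frac{dy}{1+y}.
\end{equation*}
Use this for $\ell_0(\sigma)$ and, with $y$ replaced by $1/y$, for $\ell_1(\sigma)$. With $R_y(\Pi):=y\tr\rho_0\Pi+\tr\rho_1(I-\Pi)$, we obtain
\begin{equation*}
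\ip{\rho}{\ell(\sigma)}=\int_0^\infty R_y\big(\Pi_y(\sigma)\big)\frac{dy}{y(1+y)} .
\end{equation*}

By continuity, we may assume that $\rho$ is positive definite, so the same formula holds for $H(\rho)$ with $\Pi_y(\rho)$. This projector minimizes $R_y$ over $0\le\Pi\le I$. For a Bayes measurement $N$ of $\rho$, it follows that
\begin{equation*}
\Dc(\rho\|\sigma)\ge\int_{e^{-a}}^{e^a}\frac{R_y(\Pi_y(\sigma))-R_y(N_1)}{y(1+y)}\,dy .
\end{equation*}
Both $1/(1+y)$ and $1/(y(1+y))$ integrate to $a$ on this interval, so the subtracted term equals $aE_*(\rho)$. In the other term, $R_y\ge\min(1,y)R_1$, where $R_1$ is the error of the test. The weight $\min(1,y)/(y(1+y))$ has total mass $2\log(2/(1+e^{-a}))$, which proves \eqref{eq:binary}.
\end{proof}

The constants in \eqref{eq:binary} are those of Vovk's aggregating strategy for binary prediction \cite{vovk}. They are optimal for every $a$: in the third example of Section~\ref{sec:tight}, with $r=1/2$ and $t=1/(1+e^a)$, the right-hand side of \eqref{eq:binary} equals $r$.

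\section{Conclusion}

We studied how the Kullback--Leibler divergence limits the classification error mismatch for finite-dimensional quantum observations. The joint divergence controls the plug-in measurement exactly as in the classical case. The conditional divergence does not, and no rule that is optimal for every correct model can be uniformly robust. Giving up a factor $1+a$ in the Bayes error restores a bound that depends on neither the dimension nor the number of classes.

Two questions remain. For the 0-1 cost with more than two classes, we have located the best constant in front of $\sqrt{t\delta}$ only between $1$ and $\sqrt2$. Also, our algorithm is polynomial in the dimension, and we do not know for which models the measurement can be implemented in time polynomial in the number of qubits.

\end{document}
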